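# Lipschitz Continuity of Optimal Trajectories and the Lavrentieff Phenomenon under State Constraints with Continuous Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state constrained Bolza problem of the calculus of variations, with an interior initial point and a free final point. The Lagrangian is continuous, convex and superlinear in the velocity, and satisfies a Tonelli–Morrey condition in the state. By a theorem of Frankowska and Tonon, optimal trajectories are Lipschitz if the constraint is locally the epigraph of a Lipschitz function. We determine how far this hypothesis can be weakened. For epigraphs of continuous functions the Lavrentieff phenomenon never occurs, and in the plane optimal trajectories remain Lipschitz. From dimension three on, no modulus of continuity weaker than the Lipschitz one guarantees their Lipschitz continuity. For $\alpha$-Hölder boundaries and coercivity of order $p$, optimal velocities belong to weak $L^{(p-\alpha)/(1-\alpha)}$, and this is sharp from dimension three on. Finally, the Lavrentieff phenomenon can occur in a bi-Lipschitz image of a half-space of $\mathbb R^3$.

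## 1. Introduction

Let $K$ be a closed subset of $\mathbb R^n$, $n\ge2$, and let $x_0\in \mathrm{Int}(K)$. An absolutely continuous arc $x:[0,1]\to\mathbb R^n$ is called *feasible* if
$$x(0)=x_0,\qquad x(t)\in K\quad\text{for all } t\in[0,1]. \tag{1.1}$$
We are concerned with the Bolza problem
$$\inf\Big\{J(x):=\varphi(x(1))+\int_0^1L(t,x(t),x'(t))\,dt\ \Big|\ x(\cdot)\text{ feasible}\Big\}. \tag{1.2}$$
The precise hypotheses are collected in Assumption (H) below. They allow every continuous $L(t,v)\ge 0$ that is convex and uniformly superlinear in $v$, and they impose no quantitative regularity in time. The *Lavrentieff phenomenon* occurs when the infimum in (1.2) increases if only Lipschitz arcs are admitted.

Frankowska and Tonon [10, Theorem 6.5] proved Lipschitz continuity of optimal trajectories for control systems $x'=f(t,x,u)$ under an inward pointing condition. Problem (1.2) corresponds to $f(t,x,u)=u\in\mathbb R^n$. Every velocity is then available, and their condition reduces to the standing geometric hypothesis of [10],
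$$\mathrm{Int}(C_K(x))\neq\emptyset\quad\text{for all }x\in\partial K, \tag{1.3}$$
where $C_K(x)$ is the Clarke tangent cone. By a theorem of Rockafellar [14], (1.3) means that $K$ is locally the epigraph of a Lipschitz function. In [10] it yields an inward pointing trajectory, then a normal maximum principle, and finally a bound on the velocity.

We ask whether (1.3) is needed for the conclusions or only for this method. The answer depends on the dimension, and it is different for Lipschitz continuity and for the Lavrentieff phenomenon.

Suppose that $K$ is locally the epigraph of a continuous function. We show that the Lavrentieff phenomenon does not occur (Theorem 3.2). If $n=2$, every optimal trajectory is still Lipschitz (Theorem 4.1), although the boundary may have cusps or be nowhere differentiable.

For $n\ge3$, the theorem of [10] cannot be improved on the scale of moduli of continuity. For every non-Lipschitz modulus we construct an epigraph in $\mathbb R^3$ with this modulus, and a problem whose unique optimal trajectory is not Lipschitz (Theorem 5.1). Condition (1.3) fails at one point only. The Lagrangian is smooth and independent of $x$, and it may be taken uniformly convex with bounded Hessian in $v$.

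The loss of regularity can be measured exactly. If the boundary is $\alpha$-Hölder and $L$ grows at least like $|v|^p$, then optimal velocities belong to weak $L^{p_\alpha}$, where
$$p_\alpha:=\frac{p-\alpha}{1-\alpha}$$
(Corollary 3.3). For $n\geq 3$ they need not belong to $L^{p_\alpha}$. Lastly, epigraphs cannot be replaced by Lipschitz manifolds with boundary: the Lavrentieff phenomenon can occur in a bi-Lipschitz image of a half-space of $\mathbb R^3$ (Theorem 5.3). The positive results concern only the system $x'=u$. The examples also limit any extension of [10] to a class of control systems containing this one.

Let us place these results in the literature. Without state constraints, Lipschitz regularity under conditions of Tonelli–Morrey type is classical, see Clarke and Vinter [7]. The Lagrangians of Manià [12] and of Ball and Mizel [2] violate such conditions through their dependence on $x$. Under state constraints, the approach by normality was used by Frankowska and Marchini [9] for a smaller class of sets than in [10]. Later normality results of Fontes and Frankowska [8] and of Khalil and Lopes [11] also rest on constraint qualifications. In [11], which treats the calculus of variations, both (1.3) and Lipschitz continuity of the minimizer are assumed.

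A second approach uses reparametrizations of time, which preserve any state constraint. See Alberti and Serra Cassano [1], Cellina, Ferriero and Marchini [5], Bettiol and Mariconda [4], and Mariconda [13]. It requires $L$ to be autonomous, or its dependence on $t$ to be controlled uniformly for large velocities. We know of no earlier regularity theorem for general Lagrangians in domains with merely continuous boundary that dispenses with such control.

Section 2 fixes the notation and hypotheses. Section 3 treats the Lavrentieff phenomenon and the integrability of optimal velocities, and Section 4 the planar case. The examples are stated in Section 5 and constructed in Section 6.

## 2. Notations and Preliminaries

We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. The closed unit ball is $B$, and $\mathcal L(E)$ is the Lebesgue measure of $E$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

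**Assumption (H):**

i) $\varphi:\mathbb R^n\to\mathbb R_+$ is locally Lipschitz, and $L:[0,1]\times\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ is continuous and convex in its last variable;

ii) $L(t,x,v)\ge\phi(|v|)$ for some $\phi$ with $\phi(r)/r\to+\infty$ as $r\to+\infty$;

iii) for each $R>0$ there is $C_R$ such that, for all $t,v$ and all $x,y\in K\cap RB$,
$$|L(t,x,v)-L(t,y,v)|\le C_R|x-y|\big(1+\min\{L(t,x,v),L(t,y,v)\}\big).$$

These are hypotheses (G) and (H1) of [10], written for (1.2). The constant arc is feasible, so the infimum is finite. It is attained by Tonelli's theorem, see [6]. A *strong local minimizer* is a feasible arc of finite cost that minimizes $J$ among the feasible arcs in a uniform neighborhood of itself.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive, $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge r$ on $[0,1]$. We call it *non-Lipschitz* if $\omega(r)/r\to+\infty$ as $r\to0+$.

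**Definition 2.1.** The set $K$ has *continuous boundary* if each point of $\partial K$ has an open neighborhood $O$ such that, in suitable orthonormal coordinates,
$$K\cap O=\{x\in O\mid x_n\ge g(x_1,\dots,x_{n-1})\}$$
with $g:\mathbb R^{n-1}\to\mathbb R$ uniformly continuous. It is *of class $C^{0,\omega}$* if these functions can be chosen with $|g(\xi)-g(\xi')|\le C\omega(|\xi-\xi'|)$. For $\omega(r)=r^\alpha$ we write $C^{0,\alpha}$.

For an absolutely continuous arc $x$, let $\mathcal D(x)$ be the space of bounded measurable functions, scalar or vector valued, that vanish a.e. on $\{|x'|>N\}$ for some $N$. Every nondegenerate interval supports a function $\chi\in\mathcal D(x)$ with $\chi\ge0$ and $\int\chi=1$. Integrating such functions gives Lipschitz cut-off functions whose derivatives belong to $\mathcal D(x)$.

The next proposition freezes the state variable in $L$.

**Proposition 2.2.** *Assume (H) and let $\bar x$ be feasible with $J(\bar x)<\infty$. Set*
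$$\Lambda(t,v):=L(t,\bar x(t),v),\qquad I(x):=\int_0^1\Lambda(t,x'(t))\,dt.$$
*There is $C$ such that every feasible $x$ with $\|x-\bar x\|_\infty\le1$ satisfies*
$$J(x)-J(\bar x)\le I(x)-I(\bar x)+C\|x-\bar x\|_\infty(1+I(x)). \tag{2.1}$$
*If $\bar x$ is a strong local minimizer, then there are $M,\varepsilon>0$ such that*
$$I(\bar x)\le I(x)+M\|x-\bar x\|_\infty\quad\text{for all feasible $x$ with }\|x-\bar x\|_\infty\le\varepsilon. \tag{2.2}$$

*Proof.* Inequality (2.1) follows from (H) i) and iii). Inequality (2.2) is trivial if $I(x)\ge I(\bar x)$. Otherwise it follows from (2.1), with $M=C(1+I(\bar x))$. □

## 3. Inward Pointing Arcs and Non Occurrence of the Lavrentieff Phenomenon

The following lemma replaces the inward pointing trajectories of [10]. It uses the familiar segment property of domains with continuous boundary. Ball and Zarnescu [3] study the corresponding "good directions" in detail.

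**Lemma 3.1.** *Let $K$ have continuous boundary and let $\bar x$ be feasible. There exist a modulus $\omega$ and a Lipschitz arc $w$, with $w(0)=0$ and $w'\in\mathcal D(\bar x)$, such that for all small $\delta\ge0$,*
$$\bar x(t)+\omega(\delta)w(t)+\delta B\subset K\quad\text{for all }t\in[0,1].$$
*If $K$ is of class $C^{0,\omega}$ for a given $\omega$, this modulus may be used.*

*Proof.* The set $Z=\{t\mid\bar x(t)\in\partial K\}$ is a compact subset of $(0,1]$. Choose finitely many charts $(O_i,g_i)$, with vertical unit vectors $e^i$, and Lipschitz functions $\eta_i\ge0$ such that
$$\eta_i(0)=0,\qquad \eta_i'\in\mathcal D(\bar x),\qquad \bar x(\operatorname{supp}\eta_i)\subset O_i,$$
and the relative interiors of the sets $\{\eta_i=1\}$ cover $Z$. The functions $g_i$ have a common modulus of continuity $C\omega$. Put $w=(C+1)\sum_i\eta_ie^i$.

Outside this cover, $\bar x(t)$ stays at a positive distance from $\partial K$, and the claim is clear. Suppose that $\eta_i(t)=1$ and $|\zeta|\le\delta\le1$. The point $\bar x(t)+\zeta+(C+1)\omega(\delta)e^i$ lies in the epigraph of $g_i$. Add the remaining terms of $\omega(\delta)w(t)$ one at a time. For $\delta$ small, uniformly in $t$, all the points so obtained lie in every $O_l$ with $\eta_l(t)>0$. Each addition is an upward translation in one of these charts, so it preserves membership in $K$. □

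We combine this lemma with the classical truncation of the velocity.

**Theorem 3.2.** *Assume (H) and that $K$ has continuous boundary.*

a) *For every feasible $\bar x$ of finite cost there are feasible Lipschitz arcs $x_\ell$ with $x_\ell\to\bar x$ in $W^{1,1}$ and $\limsup J(x_\ell)\le J(\bar x)$ as $\ell\to\infty$. In particular, the Lavrentieff phenomenon does not occur.*

b) *If $K$ is of class $C^{0,\omega}$ and $\bar x$ is a strong local minimizer, then there is $C$ such that, for all large $\ell$,*
$$\int_{\{|\bar x'|>\ell\}}L(t,\bar x,\bar x')\,dt\le C\,\omega\Big(\int_{\{|\bar x'|>\ell\}}|\bar x'|\,dt\Big). \tag{3.1}$$

*Proof.* Let $E=\{|\bar x'|>\ell\}$ and $\delta=\int_E|\bar x'|$. Then $\delta\to0$ as $\ell\to\infty$. With $\omega$ and $w$ from Lemma 3.1, define
$$x_\ell(t)=\bar x(t)-\int_{E\cap[0,t]}\bar x'(s)\,ds+\omega(\delta)w(t).$$
For large $\ell$ this arc is feasible and Lipschitz, and $\|x_\ell-\bar x\|_{W^{1,1}}\le C\omega(\delta)$. Moreover, $x_\ell'=0$ a.e. on $E$, and $\mathcal L(E)\le\delta\le\omega(\delta)$.

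The convex functions $\Lambda(t,\cdot)$ are Lipschitz on bounded sets, uniformly in $t$. Since $w'\in\mathcal D(\bar x)$, we get
$$I(x_\ell)\le I(\bar x)-\int_E\Lambda(t,\bar x')\,dt+C\omega(\delta).$$
Hence, by (2.1),
$$J(x_\ell)\le J(\bar x)-\int_EL(t,\bar x,\bar x')\,dt+C\omega(\delta).$$
Both assertions follow. □

**Corollary 3.3.** *Assume (H), that $K$ is of class $C^{0,\alpha}$ with $0<\alpha<1$, and that $L(t,x,v)\ge c|v|^p-C$ with $p>1$. Then every strong local minimizer satisfies*
$$\mathcal L(\{|\bar x'|>\ell\})=O(\ell^{-p_\alpha})\quad\text{as }\ell\to\infty.$$

*Proof.* With $E$ and $\delta$ as above, (3.1) gives $\ell^{p-1}\delta\le C\delta^\alpha$. Therefore $\mathcal L(E)\le\delta/\ell\le C\ell^{-1-(p-1)/(1-\alpha)}$. □

**Remark 3.4.** If $\omega(r)=O(r)$, then (3.1) and superlinearity force $\delta=0$ for large $\ell$. This recovers the Lipschitz regularity of [10] for problem (1.2).

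## 4. Lipschitz Continuity of Optimal Trajectories in the Plane

**Theorem 4.1.** *Assume (H), that $n=2$, and that $K$ has continuous boundary. Then every strong local minimizer of (1.2) is Lipschitz.*

We shall approximate $K$ by smooth epigraphs and prove an estimate that does not depend on the approximation.

In the next two lemmas, $\Lambda:[a,b]\times\mathbb R^2\to\mathbb R_+$ is measurable in $t$, convex in $v$, bounded on bounded sets, and superlinear in $v$ uniformly in $t$. We put $I(x)=\int_a^b\Lambda(t,x')\,dt$.

Let $g\in C^1(\mathbb R)$, and let $x$ be an arc in $\operatorname{epi}g$ with $I(x)<\infty$ and with both end points in the interior of $\operatorname{epi}g$. We call $x$ an *$M$-minimizer* if
$$I(x)\le I(x+w)+M\|w\|_\infty$$
whenever $w(a)=w(b)=0$, $\|w\|_\infty$ is small enough, and $x+w$ lies in $\operatorname{epi}g$. We write
$$Z=\{t\mid x_2(t)=g(x_1(t))\},\qquad \nu(t)=(g'(x_1(t)),-1).$$

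The first lemma is a form of the normal maximum principle. We include a proof because of the term $M\|w\|_\infty$.

**Lemma 4.2.** *Let $x$ be an $M$-minimizer. There exist a finite positive measure $\mu$ carried by $Z$, a vector measure $\pi$ of total variation at most $M$, and a right continuous function $P$ of bounded variation such that*
$$dP=\nu\,d\mu+d\pi\ \text{ on }(a,b),\qquad P(t)\in\partial_v\Lambda(t,x'(t))\ \text{ a.e.}$$

*Proof.* For $\zeta\in\mathcal D(x)$, let $D(\zeta)$ be the integral of the directional derivative of $\Lambda(t,\cdot)$ at $x'(t)$ in the direction $\zeta(t)$. This functional is finite and sublinear. Let $\mathcal V$ be the space of arcs $w$ with $w'\in\mathcal D(x)$ and $w(a)=w(b)=0$. We claim that
$$D(w')+M\|w\|_\infty\ge0\quad\text{if } w\in\mathcal V\text{ and }\langle\nu,w\rangle\le0\text{ on }Z. \tag{4.1}$$
If $\langle\nu,w\rangle<0$ on $Z$, then $x+sw$ lies in $\operatorname{epi}g$ for small $s>0$, and (4.1) follows by dominated convergence. Since $Z$ is compact in $(a,b)$, some $w_0\in\mathcal V$ equals $(0,1)$ on $Z$. The general case follows by considering $w+sw_0$ and letting $s\to0+$.

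Fix a scalar $\chi\in\mathcal D(x)$ with $\int\chi=1$. For $f\in C(Z)$, $h\in C([a,b];\mathbb R^2)$ and $\xi\in\mathbb R^2$, set
$$\Phi(f,h,\xi)=\inf\big\{D(w'+\chi\xi)+M\|w+h\|_\infty\ \big|\ w\in\mathcal V,\ \langle\nu,w\rangle+f\le0\text{ on }Z\big\}.$$
Large multiples of $w_0$ are admissible, so $\Phi<+\infty$. If $w$ is admissible for $(f,h,\xi)$ and $\tilde w$ for $-(f,h,\xi)$, the two corresponding values have nonnegative sum by (4.1). Hence $\Phi$ is finite. It is also sublinear.

By the Hahn–Banach and Riesz theorems, there are $\mu$, $\pi$ and $\xi_0$ with
$$\int f\,d\mu+\int\langle h,d\pi\rangle+\langle\xi_0,\xi\rangle\le\Phi(f,h,\xi).$$
Testing with $w=0$ and $\xi=0$ shows that $\mu\ge0$ and that $\pi$ has total variation at most $M$.

Let $P$ be the right continuous primitive of $\nu\,d\mu+d\pi$ for which $\int\chi P=\xi_0$. Take $f=-\langle\nu,w\rangle$ and $h=-w$, and integrate by parts. This gives
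$$\int_a^b\langle P,w'+\chi\xi\rangle\,dt\le D(w'+\chi\xi).$$
Every $\mathbb R^2$-valued $\zeta\in\mathcal D(x)$ has the form $w'+\chi\xi$. Hence $P(t)\in\partial_v\Lambda(t,x'(t))$ a.e. □

**Lemma 4.3.** *Let $x$ be an $M$-minimizer with $I(x)\le I_0$, and let $0<\rho<(b-a)/2$. Then $|x'|\le C$ a.e. on $[a+\rho,b-\rho]$, where $C$ depends only on $\Lambda,M,I_0,\rho$, and not on $g$.*

*Proof.* Let $P=(P_1,P_2)$, $\mu$ and $\pi$ be as in Lemma 4.2. By superlinearity, $\int|x'|\le C$. So there are times $a'\in(a,a+\rho)$ and $b'\in(b-\rho,b)$ at which $|x'|\le C$ and $P\in\partial_v\Lambda$. At these times $|P|\le C$. Since $dP_2=-d\mu+d\pi_2$, there is $C_1\ge\max\{1,M\}$, independent of $g$, such that
$$|P(a')|\le C_1,\qquad \mu((a',b'])\le C_1,\qquad |P_2|\le C_1\ \text{ on }[a',b'].$$

Testing the subgradient inequality with unit vectors gives $\langle P,x'\rangle\ge\Lambda(t,x')+|P|-C$. Also $\Lambda(t,v)\ge3C_1|v|-C$. Thus, for some $C_2\ge C_1$ independent of $g$,
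$$P_1x_1'\ge2C_1|x'|+|P_1|-C_2\quad\text{a.e. on }[a',b']. \tag{4.2}$$

Let $S=\sup_{[a',b')}P_1$, which is finite, and suppose that $S>C_2$. Consider $t\in Z\cap[a',b')$ with $P_1(t)>C_2$. By right continuity and (4.2), a.e. on a right neighborhood of $t$ we have $x_1'>0$ and $x_2'\le Sx_1'/(2C_1)$. For $s>t$ close to $t$, it follows that $x_1(s)>x_1(t)$ and
$$g(x_1(s))-g(x_1(t))\le x_2(s)-x_2(t)\le\frac{S}{2C_1}\,(x_1(s)-x_1(t)).$$
Consequently,
$$g'(x_1(t))\le \frac S{2C_1}\quad\text{whenever }t\in Z\cap[a',b')\text{ and }P_1(t)>C_2. \tag{4.3}$$

Now take $t_1\in[a',b')$ with $P_1(t_1)>C_2$. Let $\mathcal J\subset(a',t_1]$ be the largest interval containing $t_1$ on which $P_1>C_2$. If $\mathcal J=(t_0,t_1]$, then $P_1(t_0)\le C_2$. If $\mathcal J=[t_0,t_1]$, then $P_1(t_0-)\le C_2$. In both cases, (4.3) gives
$$P_1(t_1)\le C_2+\pi_1(\mathcal J)+\int_{\mathcal J}g'(x_1)\,d\mu\le C_2+C_1+\frac S2.$$
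Hence $S\le2(C_1+C_2)$. The reflection $x_1\mapsto-x_1$ gives the same bound for $-P_1$.

Thus $|P|\le C$ on $[a',b')$. The conclusion follows from superlinearity and the inequality
$$\Lambda(t,x')\le\Lambda(t,0)+|P|\,|x'|. \tag{4.4}$$
□

*Proof of Theorem 4.1.* Let $\bar x$ be a strong local minimizer, and take $\Lambda,M,\varepsilon$ from Proposition 2.2. For $t\in(1,2]$, put $\bar x(t)=\bar x(1)$ and $\Lambda(t,v)=|v|^2$. Then (2.2) remains true for arcs on $[0,2]$. It suffices to bound $\bar x'$ near each $\tau\in[0,1]$.

If $\bar x(\tau)\in\mathrm{Int}(K)$, apply Lemma 4.2 to $\bar x$ on a small neighborhood $[a,b]$ of $\tau$ in $[0,2]$, with $g$ a constant lying below the arc. Then use (4.4). This covers $\tau=0$.

Let $\bar x(\tau)\in\partial K$, and let $(O,g)$ be a chart at this point. Choose $0<a<\tau<b<2$ and decrease $\varepsilon$ so that $\bar x([a,b])+\varepsilon B\subset O$. From now on, $I$ and $\|\cdot\|_\infty$ refer to $[a,b]$. Take $g_j\in C^1(\mathbb R)$ with $g_j<g$ and $g_j\to g$ uniformly. By the direct method, there is a minimizer $x^j$ of
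$$I(x)+(M+1)\|x-\bar x\|_\infty$$
among the arcs in $\operatorname{epi}g_j$ that agree with $\bar x$ at $a$ and $b$ and satisfy $\|x-\bar x\|_\infty\le\varepsilon$.

Since $\bar x$ is a competitor, $I(x^j)\le I(\bar x)$, so the derivatives of the $x^j$ are uniformly integrable. Any uniform cluster point $x$ of the sequence lies in $K$. Lower semicontinuity and (2.2) give
$$I(x)+(M+1)\|x-\bar x\|_\infty\le I(\bar x)\le I(x)+M\|x-\bar x\|_\infty.$$
Hence $x^j\to\bar x$ uniformly.

For large $j$ the constraint $\|x-\bar x\|_\infty\le\varepsilon$ is therefore inactive, and $x^j$ is an $(M+1)$-minimizer in $\operatorname{epi}g_j$. By Lemma 4.3, the arcs $x^j$ are uniformly Lipschitz on a fixed neighborhood of $\tau$. The same bound holds for $\bar x$. □

## 5. Singular Optimal Trajectories in Dimension Three

Estimate (4.3) uses the fact that there is only one horizontal direction. With two such directions, a trajectory can run along a steep wall without climbing it. The theorems of this section are proved in Section 6.

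**Theorem 5.1.** *Let $p>1$ and let $\omega$ be a non-Lipschitz modulus. There is a problem (1.2) in $\mathbb R^3$, satisfying (H), with the following properties.*

i) *$K$ is an epigraph of class $C^{0,\omega}$, and $\mathrm{Int}(C_K(x))\ne\emptyset$ for all $x\in\partial K\setminus\{0\}$.*

ii) *$L=L(t,v)$ is of class $C^\infty$, and*
$$L(t,v)\asymp(1+|v|)^p,\qquad L_{vv}(t,v)\asymp(1+|v|)^{p-2}\,\mathbb I.$$

iii) *The optimal trajectory $\bar x$ is unique, and $|\bar x'(t)|\to\infty$ as $t\to1/2$.*

*If $\omega(r)=r^\alpha$ with $0<\alpha<1$, one can arrange that $|\bar x'(t)|\asymp|t-1/2|^{-1/p_\alpha}$. In particular, $\bar x'\notin L^{p_\alpha}$.*

This trajectory is not a normal extremal in the sense of [10, Definition 2.3]. Indeed, by (4.4), a bounded costate would give a bounded velocity.

For $n>3$, replace $K$ by $K\times\mathbb R^{n-3}$ and add $|(v_4,\dots,v_n)|^p$ to $L$. Thus Corollary 3.3 is sharp for every $n\ge3$. Together with Remark 3.4 and Theorem 4.1, this also gives the following characterization.

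**Corollary 5.2.** *Let $n\ge2$ and let $\omega$ be a modulus. The following statements are equivalent.*

a) *For every problem (1.2) in $\mathbb R^n$ satisfying (H), with $K$ of class $C^{0,\omega}$, all optimal trajectories are Lipschitz.*

b) *Either $n=2$, or $\omega(r)=O(r)$ as $r\to0+$.*

The next theorem shows that Theorem 3.2 a) depends on the boundary being a graph.

**Theorem 5.3.** *Let $1<p<q<\infty$. There is a problem (1.2) in $\mathbb R^3$, satisfying (H), with the following properties.*

i) *$K$ is the image of a closed half-space under a bi-Lipschitz homeomorphism of $\mathbb R^3$, and $\partial K$ is of class $C^\infty$ except at one point.*

ii) *$L=L(t,v)$ is of class $C^\infty$, $L_{vv}>0$, and $c|v|^p\le L(t,v)\le C(1+|v|^q)$.*

iii) *The minimum of $J$ is strictly smaller than its infimum over feasible arcs of class $W^{1,q}$. In particular, the Lavrentieff phenomenon occurs.*

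**Remark 5.4.** We do not know whether Theorem 3.2 a) and Theorem 4.1 extend to all Jordan domains in the plane.

## 6. Construction of the Examples

We work on an interval $[-T,T]$, with the singularity at $t=0$. An affine change of time then gives problems on $[0,1]$. In this section $\|\cdot\|$ is the $\ell^1$ norm, $e_1,e_2,e_3$ is the canonical basis, and $\mathbb R^2$ is identified with the plane $\{x_3=0\}$.

Both examples use a rounded staircase in this plane, traversed faster and faster as it approaches the origin. The Lagrangian penalizes moving faster than the staircase in any coordinate, and the constraint fixes one coordinate on each step. An arc that falls behind must therefore catch up within a few steps, and pays for it.

Let $1=\lambda_0\le\lambda_1\le\cdots$ tend to infinity, with $\lambda_{k+1}/\lambda_k$ bounded. Set
$$\delta_k=2^{-k},\quad T_k=\frac{\delta_k}{\lambda_k},\quad t_k=\sum_{l\ge k}T_l,\quad s_k=t_k-\frac{T_k}2,\quad T=t_0.$$
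Put $\iota(k)=1$ for odd $k$ and $\iota(k)=2$ for even $k$. Choose even functions $\bar u_1,\bar u_2\ge0$, of class $C^\infty$ on $[-T,T]\setminus\{0\}$, such that $\lambda:=\bar u_1+\bar u_2$ is nonincreasing on $(0,T]$, $\lambda(T)=1$, and
$$\lambda=\lambda_k,\qquad \bar u_{\iota(k)}=0\qquad\text{on }[s_k-T_k/4,\ s_k+T_k/4].$$
For some $C_0\ge1$ we then have
$$T_k\le t_k\le2T_k,\qquad\lambda\asymp\lambda_k\ \text{ on }[t_{k+1},t_k],\qquad\int_{-t_k}^{t_k}\lambda\,dt\le C_0\delta_k. \tag{6.1}$$

Define
$$\bar u=(\bar u_1,\bar u_2,0),\qquad\bar x(t)=\int_0^t\bar u\,ds,\qquad x_0=\bar x(-T),\qquad z_k^\pm=\bar x(\pm s_k).$$
Since $\|\bar x(t)-\bar x(s)\|=|\int_s^t\lambda|$, the balls
$$V=\{\|x-x_0\|<1/4\},\qquad V_k^\pm=\{\|x-z_k^\pm\|<\delta_k/4\}$$
are pairwise disjoint and accumulate only at the origin. The curve $\bar x$ meets $V_k^\pm$ in a segment through $z_k^\pm$, orthogonal to $e_{\iota(k)}$ and $e_3$.

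Fix $\eta=2^{-13}/C_0$ and a smooth convex function $\psi$ with $(s-\eta)_+\le\psi(s)\le s_+$. Put $F(v)=(1+|v|^2)^{p/2}$. We shall use the following inequality, valid for every scalar absolutely continuous $f$:
$$|f(t)|\le\int_{-s}^s(f')_+\,d\tau+f(-s)_++f(s)_-\qquad\text{for }|t|\le s. \tag{6.2}$$
It is obtained by integrating $f'$ over $[-s,t]$ and over $[t,s]$.

*Proof of Theorem 5.1.*

**Step 1. The speeds.** For a general non-Lipschitz modulus, put $m_k=(\omega(\delta_k)/\delta_k)^{1/2}$. For $\omega(r)=r^\alpha$, put instead $m_k=\delta_k^{\alpha-1}$. In both cases $m_0=1$, $m_k\to\infty$, and for some $\beta<2$,
$$m_k\le m_{k+1}\le\beta m_k,\qquad m_k\delta_k\le\omega(\delta_k). \tag{6.3}$$
We use the staircase with $\lambda_k=m_k^{1/(p-1)}$. By (6.1) and (6.3),
$$\int_{-t_k}^{t_k}\lambda^p\,dt\le Cm_k\delta_k. \tag{6.4}$$
In the Hölder case $\lambda_k=T_k^{-1/p_\alpha}$, so $|\bar x'(t)|\asymp|t|^{-1/p_\alpha}$.

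Let $\Delta_k=m_{k+2}-m_k$. For $0\le d\le1$ we have
$$m_k\min\{d,\delta_k\}\le\omega(d),\qquad\sum_k\Delta_k\min\{d,\delta_k\}\le C\omega(d). \tag{6.5}$$
The first inequality follows from (6.3) and the monotonicity of $\omega(r)$ and $\omega(r)/r$. For the second, let $\delta_{l+1}<d\le\delta_l$. The terms with $k\le l$ telescope, and their sum is at most $Cm_ld$. The remaining terms have sum at most $Cm_{l+1}\delta_{l+1}$. Now apply the first inequality.

Finally, set
$$r_k=\frac{\eta\delta_k}{m_k},\qquad\sigma_k=\frac{\omega(r_k)}{r_k},\qquad\omega_k(r)=\min\{\omega(r),\sigma_kr\}.$$
Thus $\omega_k(r)=\sigma_kr$ for $r\le r_k$, while $\omega_k(r)=\omega(r)\ge\eta\delta_k$ for $r\ge r_k$. We have $\sigma_k\ge m_k^2$ in the general case and $\sigma_k\ge m_k^{2-\alpha}$ in the Hölder case. Comparison with an integral, using (6.3), gives
$$\sum_k\Delta_k/\sigma_k<\infty. \tag{6.6}$$

**Step 2. The constraint.** Let $A\ge1/\eta$ be a constant to be chosen later. For $\xi\in\mathbb R^2$, define
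$$g_k^\pm(z_k^\pm+\xi)=A\,\omega_k\big(\min\{|\xi_{\iota(k)}|,\ (\delta_k/4-\|\xi\|)_+\}\big),$$
$$g(\xi)=\sup_{k,\pm}g_k^\pm(\xi)-(1/4-\|\xi-x_0\|)_+,\qquad K=\operatorname{epi}g.$$
Each $\omega_k$ is subadditive and at most $\omega$. So every $g_k^\pm$ has modulus of continuity $A\omega$ with respect to $\|\cdot\|$, and $K$ is of class $C^{0,\omega}$. Each $g_k^\pm$ is also Lipschitz, so $g$ is locally Lipschitz away from the origin. This proves i).

All the functions $g_k^\pm$ vanish on the staircase. Hence $\bar x$ is feasible and $x_0\in\mathrm{Int}(K)$.

**Step 3. The Lagrangian.** Consider the time windows
$$W_k=\{t\mid\ \big||t|-s_k\big|\le T_k/16\}.$$
For $i=1,2$, let $P_i$ be an even function, smooth away from $0$ and nonincreasing in $|t|$, defined as follows. It varies only on the windows $W_k$ with $\iota(k)=i$, and across such a window it increases from $m_k$ to $m_{k+2}$ as $|t|$ decreases.

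Let $P_3$ be the odd function with $P_3(0+)=-1$ and
$$P_3'=-|P_{\iota(k)}'|/\sigma_k\ \text{ on }W_k,\qquad P_3'=0\ \text{ at all other }t\ne0.$$
It is well defined and bounded by (6.6), and it is smooth away from $0$. Since $\lambda^{p-1}\le P_i\le4\lambda^{p-1}$ for $i=1,2$, the vector $P=(P_1,P_2,P_3)$ satisfies
$$\langle P,\bar u\rangle\ge\lambda^p,\qquad|P|\le C\lambda^{p-1}. \tag{6.7}$$

Let $\Psi$ be smooth and convex, with $\Psi(s)=s_+$ for $|s|\ge1$. The regularized maximum
$$\operatorname{Max}_\tau(f,h):=f+\tau\Psi((h-f)/\tau)$$
is at least $\max\{f,h\}$, with equality where $|f-h|\ge\tau$. Its Hessian is
$$(1-\Psi')D^2f+\Psi'D^2h+\tau^{-1}\Psi''\,\nabla(h-f)\otimes\nabla(h-f). \tag{6.8}$$

Let $N\ge1$ be a second constant to be chosen, and put $\varepsilon_0=2^{-p/2}/8$. Define
$$G_1(w)=\varepsilon_0(F(w)-1)+N\big[\psi(w_1)+\psi(w_2)+\psi(w_3)+\psi(-w_3)\big],$$
$$G=\operatorname{Max}_1\big(G_1,\ (2N+1)(F-2^{p/2})-1\big).$$
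Then $G=G_1$ on $B$, and $G$ equals the second argument outside a large ball. By (6.8), $D^2G(w)\asymp(1+|w|)^{p-2}\mathbb I$. Moreover, $G(0)=0$, $G>0$ elsewhere, $G(-\bar u/\lambda)\le1/8$, and
$$G(w)\ge N(\Gamma(w)-4\eta),\qquad\text{where }\ \Gamma(w):=(w_1)_++(w_2)_++|w_3|. \tag{6.9}$$

For $t\ne0$, set
$$Q(t,v)=\tfrac14\lambda^p+\langle P,v-\bar u\rangle+\lambda^pG\Big(\frac{v-\bar u}\lambda\Big),\qquad L(t,v)=\operatorname{Max}_{\lambda^p/8}\big(\varepsilon_0F(v),Q(t,v)\big).$$
Put $L(0,v)=\varepsilon_0F(v)$ and $\varphi(x)=A\|x-\bar x(T)\|$. Since $\varepsilon_0F(\bar u)\le\lambda^p/8$, we have
$$L(t,\bar u)=Q(t,\bar u)=\lambda^p/4.$$

By (6.7), $Q(t,0)\le-\lambda^p/2$. On every ball $|v|\le C\lambda$, the gradients of $Q(t,\cdot)$ and $F$ are $O(\lambda^{p-1})$. Hence $L=\varepsilon_0F$ for $|v|\le c\lambda(t)$. As $\lambda(t)\to\infty$ when $t\to0$, it follows that $L$ is of class $C^\infty$.

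The growth of $G$ gives $L=Q$ for $|v|\ge C\lambda$. For $|v|\ge c\lambda$ we have $Q_{vv}\asymp(1+|v|)^{p-2}\mathbb I$. The last term of (6.8) is nonnegative, vanishes unless $|v|\asymp\lambda$, and is then $O(\lambda^{p-2})$. This proves ii), and (H) follows.

**Step 4. Comparison with a feasible arc.** In the rest of the proof, *the constants $C$ do not depend on $A$ or $N$*. Let $x$ be feasible with finite cost, and put
$$y=x-\bar x,\qquad\mathcal R=\int_{-T}^T\lambda^pG(y'/\lambda)\,dt<\infty.$$
By (6.9) and (6.1), for every $k$,
$$\int_{-t_k}^{t_k}\Gamma(y')\,dt\le\frac{C\mathcal R}{Nm_k}+4\eta C_0\delta_k. \tag{6.10}$$

We distinguish two cases.

CASE 1. There is $k$ such that $|y_1|+|y_2|>\delta_k/16$ somewhere in $W_k$. Let $j$ be the smallest such $k$.

CASE 2. There is no such $k$. Let $j$ be an arbitrary positive integer.

For $k<j$ and $t\in W_k$, the point $(x_1(t),x_2(t))$ lies within $\ell^1$ distance $\delta_k/8$ of $z_k^+$ or $z_k^-$. The state constraint therefore gives
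$$y_3(t)\ge A\,\omega_k(|y_{\iota(k)}(t)|)\ge0. \tag{6.11}$$
Call such a time *bad* if $|y_{\iota(k)}(t)|>r_k$. Let $d\le1/16$ be the supremum of $|y_{\iota(k)}(t)|$ over the bad times, with $d=0$ if there are none.

If $j\ge1$, let $a$ be the smallest positive element of $W_{j-1}$, and put $b=y_3(a)\ge0$. If $j=0$, put $a=T$ and $b=0$. We claim that
$$\int_{-T}^T\big[L(t,x')-L(t,\bar u)\big]dt\ge\frac{\mathcal R}2+b-C\big(\|y(T)\|+\omega(d)+m_j\delta_j\big). \tag{6.12}$$

For $|t|\le a$, use $L\ge(Q+\varepsilon_0F)/2$. By (6.7) and Young's inequality, $|\langle P,y'\rangle|\le\varepsilon_0F(x')+C\lambda^p$. Hence the integrand in (6.12) is at least
$$\tfrac12\lambda^pG(y'/\lambda)-C\lambda^p.$$
By (6.4), the integral of $\lambda^p$ over $[-a,a]$ is at most $Cm_j\delta_j$. This proves (6.12) when $j=0$.

Let $j\ge1$. For $|t|\ge a$, the inequality $L\ge Q$ shows that the integrand is at least $\langle P,y'\rangle+\lambda^pG(y'/\lambda)$. Since $y(-T)=0$,
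$$\int_{|t|\ge a}\langle P,y'\rangle\,dt=\langle P,y\rangle(T)+\langle P,y\rangle(-a)-\langle P,y\rangle(a)-\sum_{k<j}\int_{W_k}\langle P',y\rangle\,dt.$$
The first term is at least $-C\|y(T)\|$. In the next two terms, the horizontal components contribute at least $-Cm_j\delta_j$. The vertical components contribute $|P_3(a)|(y_3(-a)+y_3(a))\ge b$.

Finally, on $W_k$,
$$-\langle P',y\rangle\ge|P_{\iota(k)}'|\big(y_3/\sigma_k-|y_{\iota(k)}|\big).$$
By (6.11), this is nonnegative at times that are not bad. At bad times it is at least $-|P_{\iota(k)}'|\min\{d,\delta_k\}$. Since $\int_{W_k}|P'_{\iota(k)}|=2\Delta_k$, inequality (6.5) completes the proof of (6.12).

**Step 5. Absorption of the error terms.** We first show that
$$A\,\omega(d)\le2b+C\mathcal R/N. \tag{6.13}$$
We may assume that bad times exist. Let $l$ be the smallest index for which $W_l$ contains one, and let $h$ be the supremum of $y_3$ over the bad times. By (6.11), $h\ge A\omega(d)$ and $h\ge A\eta\delta_l\ge\delta_l$. The time $a$ and all the bad times lie in $[-t_l,t_l]$. Hence (6.10) yields
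$$h\le b+\int_{-t_l}^{t_l}|y_3'|\,dt\le b+\frac{C\mathcal R}N+\frac h2,$$
and (6.13) follows.

Next we show that, in Case 1,
$$m_j\delta_j\le C\big(\mathcal R/N+\omega(d)+\|y(T)\|\big). \tag{6.14}$$
If $d\ge\delta_j$, this follows from (6.5). Assume that $d<\delta_j$, and choose $t\in W_j$ with $|y_1(t)|+|y_2(t)|>\delta_j/16$.

Suppose that $j\ge2$. For $k=j-1$ and $k=j-2$, apply (6.2) to $y_{\iota(k)}$ with $s=s_k$. Since $|y_{\iota(k)}(\pm s_k)|\le r_k+d\le4\eta\delta_j+d$, inequality (6.10) gives
$$\frac{\delta_j}{16}\le\int_{-t_{j-2}}^{t_{j-2}}\Gamma(y')\,dt+16\eta\delta_j+4d\le\frac{C\mathcal R}{Nm_j}+\frac{\delta_j}{32}+4d.$$
Multiplying by $m_j$ and using $m_jd\le\omega(d)$, we get (6.14). If $j\le1$, apply (6.2) to $y_1$ and $y_2$ with $s=T$. The boundary terms are then at most $\|y(T)\|$, and $m_j\le2$, so (6.14) holds again.

Combining (6.12), (6.13) and (6.14), we obtain in Case 1
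$$J(x)-J(\bar x)\ge\Big(\frac12-\frac CN\Big)\mathcal R+\Big(1-\frac CA\Big)b+(A-C)\|y(T)\|.$$
Fix $N$ and $A$ so large that the right-hand side is at least $\mathcal R/4$. In Case 2, (6.12) and (6.13) give $J(x)-J(\bar x)\ge\mathcal R/4-Cm_j\delta_j$, and we let $j\to\infty$.

In both cases $J(x)-J(\bar x)\ge\mathcal R/4$, which is positive unless $x=\bar x$. Thus $\bar x$ is the unique optimal trajectory. □

*Proof of Theorem 5.3.* Use the staircase with $\lambda_k=2^{k/(q-1)}$. Then
$$\lambda_k^{q-1}\delta_k=1,\qquad T_k^{1-1/q}=\delta_k,\qquad\int_{-T}^T\lambda^p\,dt<\infty.$$

**Step 1. The constraint.** Let $K_0$ be the epigraph of a smooth function $g_0\le0$, compactly supported in $V\cap\mathbb R^2$, with $g_0(x_0)<0$. Put $\kappa(k)=\iota(k)$ if $k\equiv1,2\pmod4$, and $\kappa(k)=3$ otherwise. Both $e_3$ and $\pm e_{\kappa(k)}$ are orthogonal to the segment in which $\bar x$ meets $V_k^\pm$. Let $\theta_k^\pm\in[0,2\pi)$ be the angle of the rotation about this segment that takes $e_3$ to $\pm e_{\kappa(k)}$.

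Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. On the ball $z_k^\pm+\frac{\delta_k}8B\subset V_k^\pm$, let $\Theta$ rotate the point $x$ about the segment through the angle
$$\theta_k^\pm\,\chi\big(8|x-z_k^\pm|/\delta_k\big).$$
Let $\Theta$ be the identity elsewhere.

The balls are disjoint. On each of them, $\Theta$ is a rescaled copy of one of finitely many diffeomorphisms that equal the identity near the boundary sphere. Therefore $\Theta$ is bi-Lipschitz on $\mathbb R^3$ and is a smooth diffeomorphism away from the origin. The set $K=\Theta(K_0)$ satisfies i).

Since $\Theta$ fixes the staircase and $V$ pointwise, $\bar x$ is feasible and $x_0\in\mathrm{Int}(K)$. Moreover,
$$z_k^\pm+\xi\in K\ \text{ and }\ \|\xi\|\le\delta_k/16\quad\Longrightarrow\quad\pm\xi_{\kappa(k)}\ge0. \tag{6.15}$$

**Step 2. The cost.** For $\varepsilon>0$, put $\varphi(x)=|x-\bar x(T)|^2$ and
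$$L(t,v)=\varepsilon F(v)+\lambda^q\sum_{i=1}^3\psi\Big(\frac{v_i-\bar u_i}\lambda-\eta\Big),\qquad L(0,v)=\varepsilon F(v).$$
The second term lies between $0$ and $\lambda^{q-1}\sum_i(v_i-\eta\lambda)_+$. Hence it vanishes for $|v|\le\eta\lambda(t)$ and is at most $C|v|^q$. This gives ii) and (H). The second term also vanishes at $v=\bar u$, so $J(\bar x)\le C\varepsilon$.

**Step 3. The gap.** Let $x\in W^{1,q}$ be feasible, and put $y=x-\bar x$. We show that $J(x)\ge c$, with $c>0$ independent of $x$ and $\varepsilon$. Because of the terminal cost, we may assume that $\|y(T)\|\le\delta_3/32$.

By Hölder's inequality, $\|x(s_k)-x(-s_k)\|=o(\delta_k)$, whereas $\|\bar x(s_k)-\bar x(-s_k)\|\ge\delta_k/2$. So there is a smallest $j$ with
$$\max\{\|y(s_j)\|,\|y(-s_j)\|\}>\delta_j/16.$$
By (6.15),
$$y_{\kappa(k)}(-s_k)\le0\le y_{\kappa(k)}(s_k)\qquad\text{for }k<j.$$

If $j\ge4$, each $i\in\{1,2,3\}$ equals $\kappa(k)$ for some $k$ with $j-4\le k<j$. Apply (6.2) to $y_i$ with $s=s_k$; the boundary terms vanish. If $j\le3$, apply (6.2) with $s=T$. In both cases, with $l=(j-4)_+$,
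$$\sum_{i=1}^3\int_{-t_l}^{t_l}(y_i')_+\,dt\ge\frac{\delta_j}{32}.$$
Since $\psi\ge0$ and $\psi(s-\eta)\ge s_+-2\eta$, estimate (6.1) gives
$$J(x)\ge c\,\lambda_j^{q-1}\Big(\frac{\delta_j}{32}-6\eta C_0\delta_l\Big)\ge\frac c{64}\,\lambda_j^{q-1}\delta_j=\frac c{64}.$$
For small $\varepsilon$, this proves iii). □
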